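# ON THE SHAPE OF THE MAXIMUM LIKELIHOOD ESTIMATE OF A CONVEX FUNCTION OF TWO OR THREE VARIABLES

Claude

*Autonomous unpublished manuscript*

Tsirel'son [1] showed that the MLE of a Gaussian location parameter ranging over a convex GB-compact set falls on a finite-dimensional face of that set. For a signal of one variable in white noise this often dictates the shape of the estimate: locally it is a step function under monotonicity and a broken line under convexity ([1], Example 2 and Remark 3). For several variables the method gives no such answer. Monotone functions of two variables admit no MLE ([1], Remark 2). Uniformly bounded convex functions on a square or a three-dimensional cube do admit one, but extremal convex functions are dense already in the plane [2], so a finite-dimensional face says little.

Since the least squares estimate from a finite sample can always be taken piecewise affine [3], one might expect a polyhedron. We prove that something quite different happens. In two variables, whatever the signal, the slope of the MLE along almost every line is continuous and has derivative zero almost everywhere. Its curvature is thus entirely of Cantor type. In two and three variables the MLE has no interior vertices. A quantitative form of this fact shows that on a lattice, for a signal that is somewhere smooth and strongly convex, least squares needs polynomially more affine pieces than its rate of convergence suggests.

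Let $\Omega=[0,1]^d$, let $D$ be the closed unit ball, and let $|S|$ denote Lebesgue measure. White noise on $\mathbf R^d$ is realized as $W(\varphi)=\sum\langle\varphi,e_k\rangle\zeta_k$, where $(e_k)$ is an orthonormal basis of $L_2$ and the $\zeta_k$ are independent standard Gaussian variables. On a GC-set this series converges uniformly a.s., and the expected modulus of continuity of $W$ tends to zero. The closed convex hull of a GC-set is again one. A finite entropy integral implies the GC-property and bounds the expected oscillation of $W$ [4]. Only countably many GC-sets occur below, and $W$ is linear on their span.

We use two entropy bounds from [5]. Uniformly bounded, uniformly Lipschitz convex functions on a ball have $\varepsilon$-entropy $O(\varepsilon^{-d/2})$ in the uniform norm. Indicators of convex subsets of a disc have $\varepsilon$-entropy $O(\varepsilon^{-1})$ in $L_2$.

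Let $V$ be the set of convex functions on $\Omega$ with $|f|\le B$. Its entropy in $L_2(\Omega)$ is $O(\varepsilon^{-d/2})$ [6], so it is a GC-compact set for $d\le3$. For a signal $\theta\in L_2(\Omega)$, not necessarily convex, and $\sigma>0$, the MLE $\hat\theta$ is the unique maximizer on $V$ of
$$\langle\theta,f\rangle+\sigma W(f)-\tfrac12\|f\|^2 .$$
Convex functions are taken lower semicontinuous and equal to $+\infty$ off their domains. We write $\partial f(S)$ for the set of all subgradients of $f$ at points of $S$.

**Theorem 1.** *Let $d=2$. With probability 1 the following hold for all $\theta$, $\sigma$ and $B$.*

(a) *For every direction and almost every chord of $\Omega$ in that direction, the restriction of $\hat\theta$ to the open chord is continuously differentiable, and its second derivative is zero almost everywhere.*

(b) *In the interior of $\Omega$, the Hessian measure of $\hat\theta$ is singular and vanishes on every set of finite length, and $\hat\theta$ is differentiable outside a set of zero length.*

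(c) *This measure is nonzero unless $\hat\theta\equiv B$.*

**Theorem 2.** *Let $d=2$ or $3$. There is an $\alpha>0$ depending only on $d$ such that, with probability 1, for every compact set $Z$ in the interior of $\Omega$ there is a finite $C$ for which*
$$|\partial\hat\theta(z+rD)|\le Cr^\alpha$$
*for all $z\in Z$ and all small $r$. In particular, $\hat\theta$ has no interior vertex, that is, no interior point whose subdifferential has positive volume.*

For the finite-sample problem let $x_1,\dots,x_n$ be the points of $\Omega\cap m^{-1}\mathbf Z^d$, and let $Y_i=\theta(x_i)+\sigma\zeta_i$.

**Theorem 3.** *Let $d=2$ or $3$ and fix $\sigma>0$. Let $\theta$ be bounded and convex on $\Omega$, and of class $C^2$ with positive definite Hessian on some ball. There is a $\kappa>0$ depending only on $d$ such that, with probability tending to 1 as $m\to\infty$, every function $\max(\ell_1,\dots,\ell_k)$ with affine $\ell_j$ that minimizes $\sum(Y_i-f(x_i))^2$ among all convex $f$ has*
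$$k\ge n^{d/(d+4)+\kappa}.$$

REMARK 1. By Theorem 1, if the planar MLE is piecewise affine or twice continuously differentiable on a disc, then it is affine there. We do not prove that it is differentiable at every point, nor that it is affine on any disc. For $d=3$ the analogue of Theorem 1 remains open. The proofs give no useful values of $\alpha$ and $\kappa$.

REMARK 2. The local structure of the convex estimate in one variable was studied in [7], and the connection between its kinks and its degrees of freedom in [8]. The multivariate results of [3], [9], [10] concern consistency and risk. We need one of them. In the setting of Theorem 3, the fitted values of any minimizer $\hat f$ satisfy [10]

$$\mathbf E\,\frac1n\sum_i(\hat f(x_i)-\theta(x_i))^2\le Cn^{-4/(d+4)}(\log n)^C. \tag{1}$$

A smooth convex function is approximated to this accuracy by $O(n^{d/(d+4)})$ tangent planes. Theorem 3 therefore contrasts with the self-regularization of maximum likelihood for Gaussian mixtures [11], [12]. The closest precedents for Theorem 1 known to us are the Cantor set announced in Example 3 of [1] for Lipschitz signals of one variable, and the vanishing curvature of Baire-typical convex surfaces [13].

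The proofs rest on one perturbation, the replacement of $\hat\theta$ by $\max(\hat\theta,\ell)$. Each small cut of this kind has a chance of about one half to increase the likelihood. The estimate escapes all cuts by adapting its shape to the noise. When $d\ge2$, however, certain regular local shapes offer far more nearly independent cuts than there are binary digits needed to describe them. Such shapes cannot occur. Lemmas 1 and 2 are common to all three theorems. Lemmas 3 and 4 lead to Theorem 1, and Lemma 5, which is independent of them, leads to Theorems 2 and 3.

The balance between scales and positions goes back to the proof of nondifferentiability of Brownian motion in [14]. The affine normalization of sublevel sets is taken from Monge–Ampère theory [15]. The abundance of cuts near a corner is familiar from random polytopes [16].

A *cap* is a nonnegative function $\varphi$ with $\|\varphi\|=1$ whose support $S_\varphi=\{\varphi>0\}$ is bounded and convex, and which is concave on $S_\varphi$. A *cap of* a convex function $f$ is a cap proportional to $(\ell-f)_+$, where $\ell$ is affine and $\{f\le\ell\}$ is bounded. An invertible affine map $A$ acts on $L_2$ by the isometry $U_A\varphi=|\det A|^{-1/2}\varphi\circ A^{-1}$, which takes caps to caps.

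A cap of $\hat\theta$ is *admissible* if $\ell\le B$ on its support. This is automatic when the closure of the support is interior to $\Omega$, because then $\ell=\hat\theta$ on its boundary. For an admissible cap $\max(\hat\theta,\ell)\in V$, and differentiating the likelihood toward this function gives

$$\sigma W(\varphi)\le\langle\hat\theta-\theta,\varphi\rangle\le\|(\hat\theta-\theta)1_{S_\varphi}\|. \tag{2}$$

The right-hand side tends to zero with $|S_\varphi|$.

**Lemma 1.** *Let $W$ be white noise on $L_2(\mu)$, let $a>0$, and let $\mathcal H_1,\dots,\mathcal H_m$ be GC-sets of nonnegative functions. Suppose that $\mathbf E\inf_{\mathcal H_j}W(\varphi)_+\ge a$ for each $j$, and that $\|\sum\varphi_j\|^2\le\Lambda m$ whenever $\varphi_j\in\mathcal H_j$. Then*
$$\mathbf P\Big\{\inf_{\mathcal H_j}W\le a/2\ \text{ for all } j\Big\}\le\exp\big(-a^2m/(8\Lambda)\big).$$

PROOF. The sum $\sum_j\inf_{\mathcal H_j}W(\varphi)_+$ has mean at least $am$, and on the event in question it is at most $am/2$. Shifting the noise by $h$ changes it by at most $\sup\langle\sum\varphi_j,|h|\rangle\le\sqrt{\Lambda m}\,\|h\|$. Apply the Gaussian concentration inequality.

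**Lemma 2.** *Let $S,S'\subset\mathbf R^d$ be convex bodies. Let $v\le1$ be the ratio of their volumes, and $w\le1$ the ratio of their diameters in some nonzero seminorm. Then*
$$|S\cap S'|\le\big(d\min(v,w)\,|S|\,|S'|\big)^{1/2}.$$

PROOF. The bound with $v$ is clear. Let $S'$ have the larger diameter. Choose a linear functional dominated by the seminorm whose oscillation on $S'$ equals that diameter. Each level section of $S'$ is the base of two cones in $S'$, so its area is at most $d|S'|$ divided by the corresponding width of $S'$. Hence $|S\cap S'|\le dw|S'|$. Multiply this by $|S\cap S'|\le|S|$.

A cap is at least half its supremum on a homothetic copy of its support with ratio $1/2$. Thus $\varphi\le C|S_\varphi|^{-1/2}$, and any two caps satisfy

$$\langle\varphi,\varphi'\rangle\le C\min(v,w)^{1/2}. \tag{3}$$

In particular, the supports of two caps at distance at most 1 intersect, have comparable volumes, and have comparable diameters in every seminorm.

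From here to the end of the proof of Theorem 1, $d=2$. The caps bounded by $r$ and supported in $rD$ form a totally bounded GC-set $\mathcal K_r$, since $\varphi=\int_0^r1_{\{\varphi>t\}}dt$. By John's theorem, an affine map puts the support of any cap $\psi$ between $D$ and $2D$, up to its boundary. After this normalization all caps within distance 1 of $\psi$ lie in one fixed $\mathcal K_r$. Consequently there is an absolute $\delta\in(0,1/2)$ such that, for every cap $\psi$, the set $\mathcal H(\psi)$ of caps within $\delta$ of $\psi$ satisfies

$$\mathbf E\inf_{\mathcal H(\psi)}W(\varphi)_+\ge(2\pi)^{-1/2}-\tfrac1{10}>\tfrac14. \tag{4}$$

Let $b,R,L$ be positive integers. A set $\Psi$ of $RL$ caps is a *$(b,R,L)$-system* if it has two properties. First, each support lies in $e^{bL}D$ and has area at least $e^{-bL}$. Second, for any caps $\varphi_\psi$ with $\|\varphi_\psi-\psi\|\le1$,
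$$\sum_{\psi'\in\Psi}\langle\varphi_\psi,\varphi_{\psi'}\rangle\le b\qquad\text{for all }\psi\in\Psi .$$
A sequence of invertible affine maps, regarded as $3\times3$ matrices, is a *$b$-chain* if
$$\|(A_i^{-1}A_{i+1})^{\pm1}\|\le b,\qquad|\det A_{i+j}|\le be^{-j/b}|\det A_i|\quad(j\ge0).$$

**Lemma 3.** *For every $b\ge2$ there is an $R$ such that, with probability 1, no integer $L\ge R$, list of at most $e^L$ $(b,R,L)$-systems, and $b$-chain $(A_i)$ have the following property. For every large $i$ the list contains a system $\Psi_i$ such that each $U_{A_i}\psi$, $\psi\in\Psi_i$, is within $\delta/2$ of a cap $\varphi$ with $W(\varphi)\le1/8$.*

PROOF. Constants $C_b$ depend only on $b$. Suppose that such objects exist. Replace every member $\psi$ of every listed system by a cap $\psi'$ from a fixed countable dense set, with $\|\psi'-\psi\|\le\delta/4$.

The map normalizing the support of $\psi$, and its inverse, have norms at most $e^{C_bL}$. Conjugating by this map and using the total boundedness of $\mathcal K_r$, we find $\varepsilon=e^{-C_bL}\le1/2$ such that $\|G-I\|\le\varepsilon$ implies $\|U_G\psi-\psi\|\le\delta/4$.

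Keep only the indices $i_k=i_0+kJ$, where $i_0$ is large and $J$ will be chosen below. We construct maps $A'_k$ with $\|A_{i_k}^{-1}A'_k-I\|\le\varepsilon$. Take $A'_0$ rational. Given $A'_{k-1}$, the matrix $G=(A'_{k-1})^{-1}A_{i_k}$ satisfies $\|G^{\pm1}\|\le2b^J$. Round its six free entries to multiples of $\varepsilon b^{-J}/6$, call the result $G_k$, and put $A'_k=A'_{k-1}G_k$. Then

$$\inf_{\mathcal H(U_{A'_k}\psi')}W\le\tfrac18\qquad(k\ge1,\ \psi\in\Psi_{i_k}). \tag{5}$$

Choose one cap from each of these sets. The scalar products of a chosen cap with those having the same $k$ sum to at most $b$. By (3), a product between levels $k\ne k'$ is at most $C_be^{2bL}e^{-J|k-k'|/(2b)}$. Since $RL\le L^2$, we can take $J=C_bL$ so that these products add at most 1 to the sum.

Now fix $L$, the modified list and $A'_0$; there are countably many possibilities. Each pair $(G_k,\Psi_{i_k})$ has at most $e^{C_bL}$ values. Apply (4) and Lemma 1 with $\Lambda=b+1$ to every sequence of $n$ pairs for which the preceding bound on scalar products holds. The probability that (5) holds along one of them is at most
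$$\exp\Big(C_bLn-\frac{RLn}{128(b+1)}\Big).$$
For $R$ large in terms of $b$, this tends to zero as $n\to\infty$.

We next describe the local shapes to which Lemma 3 will be applied. Points of the plane are written $(x,y)$. For $\beta=1,2$, let $\mathcal F_\beta$ consist of the convex functions $F$ with $\min F=-1$ and $D\subset\{F\le0\}\subset2D$ that have the form
$$F(x,y)=\lambda|x-\xi(y)|^\beta+G(y),\qquad\lambda>0,$$
on an open horizontal strip, possibly unbounded, and equal $+\infty$ off its closure.

A *class of the third kind* consists of a single convex function $F\ge0$ with bounded sublevel sets, finite for $0<y<1$ and infinite for $y\notin[0,1]$, such that $F(0,y)=0$ on $[0,1]$ and $F(2x,y)=2^\beta F(x,y)$.

**Lemma 4.** *There is an absolute $b$ with the following property. For each of these classes, each $R$ and all large $L$, there is a list of at most $e^L$ $(b,R,L)$-systems such that every $F$ in the class has caps within $\delta/4$ of all members of one listed system. For the third kind these caps are supported in $\{y\le1/2\}$.*

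PROOF. Let $F\in\mathcal F_2$. Convexity in $y$ for every $x$ forces $\xi$ to be affine. Hence $F(x-t,y)-F(x,y)$ is affine on the strip, and all horizontal translates of the cap $\psi\propto(-F)_+$ are caps of $F$. Use the translates by $t=1,\dots,RL$. They form a system, because a cap within distance 1 of such a translate is supported within a bounded distance of $(t,0)$. The caps $\psi$ range over a totally bounded set, and a $\delta/4$-net in it supplies the list.

For the other two cases put $T(x,y)=(2x,y)$. Suppose that the supports of caps $\omega_1,\dots,\omega_R$ have vertical widths proportional to $2^{-1},\dots,2^{-R}$. Then for large $L$

$$\{U_{T^j}\omega_k:\ L<j\le2L,\ 1\le k\le R\} \tag{6}$$

is a system with an absolute $b$. Indeed, (3) with the seminorm $|y|$ bounds the relevant scalar products by $C2^{-|k-k'|/4}v^{1/4}$, and for fixed $k'$ the areas form a geometric progression.

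For the third kind take $\omega_k\propto(2^{-k}-y-F)_+$. By homogeneity every member of (6) is a cap of $F$, so one system suffices.

Finally let $F\in\mathcal F_1$. The functions $G_\pm=G\mp\lambda\xi$ are convex, being the limits of $F\mp\lambda x$ as $x\to\pm\infty$. Extend them by $+\infty$ off the closed strip. Let $I$ be the projection of $\{F\le0\}$ to the $y$-axis. The normalization gives
$$2\le|I|\le4,\qquad\tfrac12\le\lambda\le1,\qquad|\xi|\le2\text{ on }I.$$
Let $l(y)$ be affine and agree with the limits of $-\lambda\xi$ at the ends of $I$. The concave functions $l-G_+$ and $-l-G_-$ equal $-G\ge0$ at those ends, and their sum is $-2G$. One of them therefore has maximum on $I$ between 1 and 2. By symmetry assume that it is the first. It is positive inside $I$ and negative outside, since an end of $I$ where $G<0$ is an edge of the strip.

We can halve the interval of positivity by subtracting an affine function. Assign the value 0 at its ends and divide it into four equal parts. The second differences at the three inner points, taken with weights $-1,-2,-1$, sum to twice the midpoint value, which is at least the maximum. So over the left, middle or right half, the function exceeds its chord by at least one eighth of the maximum. Subtract that chord. Iterating, we obtain functions $\gamma_k=l_k-G_+$, with $l_k$ affine, that are positive inside nested intervals $I_k$, negative outside, and satisfy
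$$|I_k|=2^{-k}|I|,\qquad8^{-k}\le\max\gamma_k\le2.$$

Put $\ell(x,y)=l_k(y)+(\lambda-\varepsilon)x$, with $\varepsilon$ small in terms of $R$. To the right of $\xi(y)$ we have $\ell-F=\gamma_k(y)-\varepsilon x$. To the left, $\ell-F$ has slope at least $1/2$ in $x$. Its maximum over $x$ is concave in $y$, and differs from $\gamma_k$ by at most $2\varepsilon$ on $I_k$. Outside $I_k$ this maximum is therefore at most $2\varepsilon$, and it is negative beyond distance 1. On these outer lines the set $\{\ell\ge F\}$ has length at most 3. Thus $\{F\le\ell\}$ is bounded, and
$$\big\|(\ell-F)_+-(\gamma_k(y)-\varepsilon x)_+1_{\{x>0\}}\big\|\le C.$$

The second function has norm at least $c_R\varepsilon^{-1/2}$. Take $\varepsilon=2^{-j}$ and $\omega_k\propto(\gamma_k(y)-x)_+1_{\{x>0\}}$. For $L$ large, uniformly in $F$, all members of (6) are then within $\delta/8$ of caps of $F$. The tuples $(\omega_1,\dots,\omega_R)$ range over a totally bounded set depending only on $R$. A $\delta/8$-net in this set gives a list whose size does not depend on $L$.

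In the next proof convex functions bounded below by $-1$ converge in the sense of epigraphs ([17], Chapter 7). Every sequence has a convergent subsequence. If the domain of the limit $F$ has interior points, convergence is equivalent to pointwise convergence on a dense set, and it is locally uniform off the boundary of that domain. If moreover $\ell$ defines a cap of $F$, then $\{F_i\le\ell\}\to\{F\le\ell\}$ in the Hausdorff metric, and so the corresponding caps converge in $L_2$.

PROOF OF THEOREM 1. Work on the event where Lemma 3 holds for all $b$. Write $f=\hat\theta$ and assume $f\not\equiv B$, so that $f<B$ in the interior of $\Omega$. Suppose that (a) fails for some direction, which we take to be horizontal.

We first find a slope $p$, an exponent $\beta\in\{1,2\}$, a set $E$ of positive measure and interior points $(\xi(y),y)$, $y\in E$, such that

$$f(\xi(y)+t,y)-f(\xi(y),y)-pt=(c_\pm(y)+o(1))|t|^\beta\quad(t\to\pm0),\qquad c_\pm(y)>0. \tag{7}$$

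If the lines carrying a kink have positive measure, this holds with $\beta=1$ and a rational $p$.

Otherwise, on a set of lines of positive measure, the second derivative is positive on a set of positive measure. The minimizer of $f(x,y)-px$ over $x$ is monotone in $p$, so it has a finite derivative $\tau(p,y)$ in $p$ for almost all $(p,y)$. By differentiation of inverse functions, $\tau>0$ on a set of positive measure. By Fubini's theorem choose $p$ so that $\tau(p,y)$ exists for almost all $y$ and is positive on a set $E$ of positive measure. Then (7) holds with $\beta=2$ and $c_\pm=1/(2\tau)$. For almost all other $y$, the left side of (7), taken at the minimizer and divided by $t^2$, tends to $+\infty$.

By the theorems of Egorov and Lusin, shrink $E$ so that (7) is uniform and $\xi,c_\pm$ are continuous on $E$. Let $y_0\in E$ be a density point, and put $z_0=(\xi(y_0),y_0)$. If $\beta=1$, adjust $p$ so that $c_+(y_0)=c_-(y_0)$, and restrict $E$ to a neighborhood of $y_0$.

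Let $\ell_0$ support $f$ at $z_0$ with horizontal slope $p$, and put $u=f-\ell_0\ge0$. The compact convex set $\Gamma=\{u=0\}$ meets each line of $E$ at most once. Since $y_0$ is a density point, $\Gamma$ is a point or a nonhorizontal segment.

*Suppose that $\Gamma=\{z_0\}$.* The sets $S_i=\{u\le2^{-i}\}$ shrink to $z_0$. Choose affine maps $A_i$ preserving the horizontal direction, with $D\subset A_i^{-1}S_i\subset2D$, and put $F_i=2^iu\circ A_i-1$. In the new coordinates $E$ becomes a set $E_i$ whose complement in any bounded interval has measure tending to zero. By (7), uniformly for bounded $(x,y)$ with $y\in E_i$,
$$F_i(x,y)=G_i(y)+(1+o(1))\lambda_i|x-\xi_i(y)|^\beta,\qquad G_i\ge-1.$$
The set $\{F_i\le-1/2\}$ contains a disc of radius $1/2$. Hence on some line of $E_i$ we have $G_i\le-1/2$, while the chord $\{F_i\le0\}$ has length between $1/2$ and 4. Thus $\lambda_i$ is bounded away from 0 and $\infty$.

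Pass to any subsequence along which $F_i\to F$ and $\lambda_i\to\lambda$. Let $y$ be interior to the projection of the domain of $F$, and choose $y_i\in E_i$ tending to $y$. For a suitable $x$ the values $F_i(x,y_i)$ are bounded, and therefore so are $G_i(y_i)$ and $\xi_i(y_i)$. It follows that $F$ is finite on the whole line and has the form $\lambda|x-\xi|^\beta+G$ there. So $F\in\mathcal F_\beta$.

For such an $F$, each horizontal chord of $\{F\le-1/2\}$ is at most $2^{-1/2}$ times as long as the corresponding chord of $\{F\le0\}$. Therefore $\limsup|S_{i+1}|/|S_i|\le2^{-1/2}$. Also $(z_0+S_i)/2\subset S_{i+1}\subset S_i$. Hence $(A_i)$ is a $b$-chain for some $b$. Caps of $F_i$ with uniformly bounded supports correspond, for large $i$, to admissible caps of $f$, because their images shrink to $z_0$.

*Suppose that $\Gamma$ is a segment.* Choose affine coordinates preserving the horizontal direction so that $\Gamma=\{0\}\times[0,1]$ and $f(0,0)<B$. In these coordinates put $A_i(x,y)=(2^{-i}x,y)$ and $F_i=2^{\beta i}u\circ A_i$. This is again a chain, and $F_i\to+\infty$ for $y\notin[0,1]$. Note that $E\cap(0,1)$ has positive measure.

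If $\beta=1$, then on the strip $0<y<1$ the $F_i$ converge to the horizontal directional derivative of $u$. If $\beta=2$, they converge for almost every $y\in(0,1)$ by the choice of $p$, with a finite limit for $y\in E$. Convexity and $F_i=0$ on $\Gamma$ then make them locally bounded on the open strip, so they converge throughout it.

In both cases the limit $F$ is homogeneous of degree $\beta$ in $x$, and $F(\pm1,y)>0$ for $y\in E\cap(0,1)$. Thus it has no direction of recession, its sublevel sets are bounded, and it forms a class of the third kind. The caps of $F$ used in Lemma 4 give admissible caps of $f$ for large $i$. Indeed, their supports approach $\{0\}\times[0,1/2]$, where $\ell_0<B$, and the cutting functions tend to $\ell_0$.

*In either case* take $b$ large enough for the chain and for Lemma 4. Take $R$ from Lemma 3, and then $L\ge R$ and the list from Lemma 4. For every large $i$, some listed system, transported by $A_i$, has all its members within $\delta/2$ of admissible caps of $f$. Otherwise we could pass to a convergent subsequence of the offending $F_i$ and use the affine functions supplied by Lemma 4 for its limit.

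The supports of these admissible caps have areas tending to zero. By (2) they eventually satisfy $W(\varphi)\le1/8$. This contradicts Lemma 3 and proves (a).

For (b) we use the following facts on functions of bounded variation ([18], Chapter 3). The absolutely continuous and jump parts of a directional derivative are computed line by line. The remaining Cantor part vanishes on sets of finite length. An approximate limit exists outside the union of the jump set and a set of zero length.

By (a), the diagonal entries of the Hessian have only Cantor parts. The same is true of the whole Hessian, since it is positive semidefinite. The jump set of $\nabla f$ consequently has zero length. A convex function is differentiable wherever its gradient has an approximate limit, and (b) follows.

For (c), suppose that $f$ is affine and $f\not\equiv B$. Then $f(z)<B$ at a corner $z$ of $\Omega$. The deterministic caps $\varphi_i\propto(2^{-i}-\|\cdot-z\|_1)_+1_\Omega$ are admissible for large $i$. By (3) and Lemma 1, applied to one-point sets, $W(\varphi_i)>1/8$ infinitely often, a.s. for all four corners. This contradicts (2).

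We return to $d\in\{2,3\}$. Convex sets in $\mathbf R^3$ do not form a GB-class [19], so we now use only Lipschitz cuts. For $h>0$ and $f(z)<\infty$ put
$$\partial_hf(z)=\{p:\ f(x)\ge f(z)+p\cdot(x-z)-h\ \text{ for all }x\}.$$

**Lemma 5.** *Let $d=2$ or $3$. There are $\alpha,c>0$ depending only on $d$ such that the following holds for all large $N$. Let $\mu$ be Lebesgue measure, or the measure with mass $\eta^d$ at each point of $\eta\mathbf Z^d$, where $\eta\le2^{-2N}$. Let $W$ be white noise on $L_2(\mu)$. With probability at least $1-e^{-N}$, for every convex $f$ and every $z$ with*

$$|z|\le2^{2N},\qquad\operatorname{diam}\partial_1f(z)\le2^{\alpha N},\qquad|\partial_{2^{-N}}f(z)|\ge2^{-\alpha N}, \tag{8}$$

*there is an affine $\ell$ such that $\varphi=(\ell-f)_+$ vanishes outside $z+2^{-N/4}D$ and $W(\varphi)>c\|\varphi\|_{L_2(\mu)}$.*

PROOF. The parameters $R,K,\delta_1,\varepsilon,L,\alpha$ are chosen in this order. Constants without subscripts depend only on $d$.

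*Cuts of a cone.* Let $P$ be a convex body with $\frac12D\subset P\subset2dD$ and support function $H_P$. Let $q$ be a boundary point of $P$ nearest to 0. For small $t>0$ put
$$g_t(y)=H_P(y)-(1-t)\,q\cdot y-1,\qquad S_t=\{g_t\le0\}.$$
The set $S_t$ contains $(4d)^{-1}D$ and the point $q/(t|q|^2)$. Since $P\supset|q|D$, it lies in an ellipsoid with one semiaxis $C/t$ and the others $C/\sqrt t$. Therefore
$$ct^{d-1}\le|S_t|/(\operatorname{diam}S_t)^d\le Ct^{(d-1)/2}.$$
As $d\ge2$, we can choose $t_1>\dots>t_R$, independently of $P$, so that this ratio decreases by a factor of at least 2 at every step. Choose $K$ so that all $2S_{t_k}$ lie in $(K/2)D$.

The number $\delta_1\le1/4$ will be fixed below in terms of $R$. Take a finite $\delta_1/(8K)$-net of the bodies $P$ in the Hausdorff metric. Choose $\varepsilon\le1/2$ so that a convex subset of any such body with relative volume at least $1-\varepsilon$ is within $\delta_1/(8K)$ of it.

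*Nearly conical scales.* Assume (8), and put $P_i=\partial_{2^{-i}}f(z)$ for $N/2\le i\le N$. For $p\in\partial f(z)$ we have

$$(P_i+p)/2\subset P_{i+1}\subset P_i. \tag{9}$$

Give the invertible matrices the left-invariant pseudodistance $\log\max\|(M^{-1}M')^{\pm1}\|$. Fix a maximal set $\mathcal M$ whose mutual distances exceed $\log2$. By John's theorem there are $M_i\in\mathcal M$ and $p_i$ with
$$\tfrac12D\subset M_i^{\mathsf T}(P_i-p_i)\subset2dD.$$
For small $\alpha$, (8) gives $\|M_i^{\pm1}\|\le2^{N/8}$. By (9), consecutive $M_i$ are at bounded distance. Balls of fixed radius contain boundedly many points of $\mathcal M$, and the first $M_i$ can be joined to the identity in $N$ bounded steps. So there are at most $C^N$ sequences $(M_i)$.

Divide the index range into blocks $[i,i+3L]$. Call a block *good* if $|P_{i+3L}|\ge(1-\varepsilon)|P_i|$. The total decrease in volume is by a factor at most $C2^{(d+1)\alpha N}$. If $\alpha$ is small in terms of $\varepsilon/L$, at least $N/(10L)$ blocks are good.

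In a good block put
$$u(y)=f(z+M_iy)-f(z)-p_i\cdot M_iy,\qquad Q=\partial_{2^{-i}}u(0),\qquad Q'=\partial_{2^{-i-3L}}u(0).$$
The conjugate $u^*$ has minimum 0 at some $p^0$, and $Q=\{u^*\le2^{-i}\}\subset2dD$. By convexity, $u^*(p)\ge2^{-i}|p-p^0|/(4d)$ outside $Q$. So for $|y|<2^{-i}/(4d)$ the supremum in $u(y)=\sup_p(p\cdot y-u^*(p))$ is attained in $Q$. On this ball $u$ is therefore $2d$-Lipschitz, and
$$H_{Q'}-2^{-i-3L}\le u\le H_Q.$$
Consequently, for large $L$ and a body $P$ from the net,

$$|2^ju(2^{-j}y)-H_P(y)|\le\tfrac34\delta_1\qquad(|y|\le2K,\ \ i+L<j\le i+2L). \tag{10}$$

Round $z$ to a point $z'$ of $2^{-2N}\mathbf Z^d$. The *code* of $(f,z)$ consists of $z'$, the sequence $(M_i)$, the set of good blocks, and their bodies $P$. If $L$ exceeds the logarithm of the size of the net, there are at most $C^N$ codes.

*The sets attached to a code.* For a good block, an index $j$ as in (10), and $k\le R$, put
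$$\Sigma=z'+2^{1-j}M_iS_{t_k}.$$
Let $\mathcal H$ consist of the functions
$$x\mapsto|\Sigma|^{-1/2}\big(-g(2^jM_i^{-1}(x-z'))\big)_+,$$
where $g$ is convex, $4d$-Lipschitz and within $\delta_1$ of $g_{t_k}$ on $KD$, and is $+\infty$ elsewhere. These functions are bounded by $2|\Sigma|^{-1/2}1_\Sigma$, and $\Sigma\subset z+2^{-N/4}D$ for large $N$.

Rounding $z$ shifts the argument in (10) by $O(2^{-7N/8})$. So $\mathcal H$ contains a multiple of some $(\ell-f)_+$. The restriction to $KD$ loses nothing here, since a convex function that is negative at 0 and positive on the boundary of $KD$ stays positive outside.

Every $\Sigma$ contains a ball about $z'$ of radius $c2^{-9N/8}$, which is much larger than $\eta$. On convex sets containing a ball of this order, $\mu$ and Lebesgue measure agree within a factor of 2. Hence the member of $\mathcal H$ with $g=g_{t_k}$ has $L_2(\mu)$-norm at least $c$. All members have norm at most 3, and distances between members are at most twice the uniform distances between the functions $g$. By [4], [5], the expected oscillation of $W$ on $\mathcal H$ is at most $C_R\delta_1^{1-d/4}$. Choose $\delta_1$ so small that
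$$\mathbf E\inf_{\mathcal H}W(\varphi)_+\ge a,$$
where $a>0$ depends only on $d$.

*Scalar products.* By Lemma 2, members of two of these sets have scalar product at most $C\min(v,w)^{1/2}$ in $L_2(\mu)$, where $v,w$ refer to the two bodies $\Sigma$. Within one block use the norm $|M_i^{-1}\cdot|$. The choice of the $t_k$ gives $vw^d\le2^{-|k-k'|}$, so the product is at most
$$C\,2^{-|k-k'|/(4d+4)}\,v^{1/4}.$$
The sum of this over $j'$ and $k'$ is at most $C$.

For different blocks, note that $|\Sigma|$ is within a factor $C_R$ of $2^{-dj}/|P_i|$. By (9) the sequence $2^{-di}/|P_i|$ is nonincreasing, and across a good block it is multiplied by at most $2^{1-3dL}$. For good blocks $s$ places apart we thus have $v\le C_R2^{-Ls}$. All other blocks together contribute at most $C_RL\sum_{s\ge1}2^{-Ls/2}$, which is at most 1 for large $L$.

Lemma 1 now applies to at least $RN/10$ sets $\mathcal H$, with $a$ and $\Lambda$ depending only on $d$. Except with probability $C^N\exp(-a^2RN/(80\Lambda))$, every code has a set on which $W>a/2$. For $R$ large in terms of $d$ this probability is below $e^{-N}$. The lemma follows with $c=a/6$.

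PROOF OF THEOREM 2. By the Borel–Cantelli lemma, the conclusion of Lemma 5 for Lebesgue measure holds a.s. for all large $N$. Since $|\hat\theta|\le B$, the sets $\partial_1\hat\theta(z)$, $z\in Z$, are uniformly bounded. For large $N$, a cap supported in $z+2^{-N/4}D$ is admissible and has $W(\varphi)<c$ by (2). Hence the last condition in (8) fails:
$$|\partial_{2^{-N}}\hat\theta(z)|<2^{-\alpha N}\qquad(z\in Z).$$
If $M$ is a Lipschitz constant of $\hat\theta$ near $Z$, then $\partial\hat\theta(z+rD)\subset\partial_{2Mr}\hat\theta(z)$ for small $r$. The assertion follows.

PROOF OF THEOREM 3. Put $\rho=m^{-d/(d+4)}$ and $\eta=(m\rho)^{-1}=\rho^{4/d}$. For a minimizer $\hat f=\max_j\ell_j$ define
$$f(y)=\rho^{-2}\hat f(\rho y),\qquad F(y)=\rho^{-2}\theta(\rho y).$$
The design becomes part of $\eta\mathbf Z^d$. Extend the noise independently to the whole lattice, and put $W(\varphi)=\eta^{d/2}\sum\zeta_y\varphi(y)$. This is white noise for the lattice measure $\mu$ of Lemma 5. Since $\eta^{d/2}=\rho^2$, the least squares condition gives

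$$\sigma W(\varphi)\le\langle f-F,\varphi\rangle_\mu \tag{11}$$

for every $\varphi=(\ell-f)_+$ supported in $\rho^{-1}\Omega$.

Let $N$ be the largest integer with $2^{-2N}\ge\eta$. Then $2^N\asymp n^{2/(d(d+4))}$, and $\rho^{-1}\Omega\subset2^{2N}D$ for large $m$, because $d\le3$. With probability tending to 1, the conclusion of Lemma 5 holds and, by (1), the mean of $(f-F)^2$ over the design is at most a fixed power of $\log n$. We may assume $\alpha\le1/8$.

Put $s=2^{\alpha N/(2d(d+1))}$. On the image of a fixed ball, the Hessian of $F$ is bounded above and below by positive constants. Place in this image $\asymp(\rho s)^{-d}$ disjoint cubes of side $s$. On at least half of them the mean of $(f-F)^2$ is bounded by a power of $\log n$, and hence is $o(s^4)$. All estimates below are uniform over these cubes. Let $Q$ be one of them, and let $tQ$ denote its concentric dilates.

The design points at which $|f-F|=o(s^2)$ are $o(s)$-dense in $Q$. Convexity gives $f\le F+o(s^2)$ on $\frac78Q$. Reflection in a nearby such point gives the reverse bound, so $|f-F|=o(s^2)$ on $\frac34Q$.

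Comparison of difference quotients now shows that, for $z\in\frac12Q$, every subgradient of $f$ at $z$ is within $o(s)$ of $\nabla F(z)$, and $\operatorname{diam}\partial_1f(z)\le Cs\le2^{\alpha N}$. Minimizing $f(y)-p\cdot y$ for $p\in\nabla F(\frac14Q)$ shows that these $p$ belong to $\partial f(\frac12Q)$. Thus $|\partial f(\frac12Q)|\ge cs^d\ge1$.

If $\varphi$ is supported in $z+2^{-N/4}D$ with $z\in\frac12Q$, the right side of (11) is at most
$$Cs^22^{-dN/8}\|\varphi\|_{L_2(\mu)}=o(\|\varphi\|_{L_2(\mu)}).$$
Lemma 5 therefore forces $|\partial f(z)|<2^{-\alpha N}$ for every $z\in\frac12Q$.

For a finite maximum of affine functions, the volume of $\partial f(\frac12Q)$ is carried by the vertices. So $\frac12Q$ contains at least $2^{\alpha N}$ vertices. Each is determined by $d+1$ of the affine functions active there, and hence at least $2^{\alpha N/(d+1)}$ affine functions are active in $\frac12Q$.

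No affine function is active in the central halves of two chosen cubes, since the values of $\nabla F$ on them differ by at least $cs$. Consequently
$$k\ge c(\rho s)^{-d}\,2^{\alpha N/(d+1)}\ge c'\,n^{d/(d+4)}\,2^{\alpha N/(2d+2)}.$$
This proves the theorem for any positive $\kappa<\alpha/(d(d+1)(d+4))$.

## REFERENCES

[1] B. S. TSIREL'SON, *A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location.* II, Theory Probab. Appl., 30 (1986), pp. 820–828.

[2] S. JOHANSEN, *The extremal convex functions*, Math. Scand., 34 (1974), pp. 61–68.

[3] E. SEIJO AND B. SEN, *Nonparametric least squares estimation of a multivariate convex regression function*, Ann. Statist., 39 (2011), pp. 1633–1657.

[4] R. M. DUDLEY, *Uniform Central Limit Theorems*, Cambridge University Press, 1999, Chapter 2.

[5] E. M. BRONSHTEIN, *ε-entropy of convex sets and functions*, Siberian Math. J., 17 (1976), pp. 393–398.

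[6] A. GUNTUBOYINA AND B. SEN, *Covering numbers for convex functions*, IEEE Trans. Inform. Theory, 59 (2013), pp. 1957–1965.

[7] P. GROENEBOOM, G. JONGBLOED AND J. A. WELLNER, *A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+\,t^4$*, Ann. Statist., 29 (2001), pp. 1620–1652.

[8] M. MEYER AND M. WOODROOFE, *On the degrees of freedom in shape-restricted regression*, Ann. Statist., 28 (2000), pp. 1083–1104.

[9] Q. HAN AND J. A. WELLNER, *Multivariate convex regression: global risk bounds and adaptation*, arXiv:1601.06844.

[10] G. KUR, F. GAO, A. GUNTUBOYINA AND B. SEN, *Convex regression in multidimensions: suboptimality of least squares estimators*, arXiv:2006.02044.

[11] Y. POLYANSKIY AND Y. WU, *Self-regularizing property of nonparametric maximum likelihood estimator in mixture models*, arXiv:2008.08244.

[12] Y. HAN, Y. SHEN AND Y. WU, *Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions*, arXiv:2610.40566.

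[13] T. ZAMFIRESCU, *The curvature of most convex surfaces vanishes almost everywhere*, Math. Z., 174 (1980), pp. 135–139.

[14] A. DVORETZKY, P. ERDŐS AND S. KAKUTANI, *Nonincrease everywhere of the Brownian motion process*, Proc. Fourth Berkeley Symp., vol. II, 1961, pp. 103–116.

[15] L. A. CAFFARELLI, *Some regularity properties of solutions of Monge Ampère equation*, Comm. Pure Appl. Math., 44 (1991), pp. 965–969.

[16] I. BÁRÁNY AND D. G. LARMAN, *Convex bodies, economic cap coverings, random polytopes*, Mathematika, 35 (1988), pp. 274–291.

[17] R. T. ROCKAFELLAR AND R. J-B. WETS, *Variational Analysis*, Springer, 1998.

[18] L. AMBROSIO, N. FUSCO AND D. PALLARA, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[19] R. M. DUDLEY, *Lower layers in $\mathbf R^2$ and convex sets in $\mathbf R^3$ are not GB classes*, Lect. Notes Math., 709 (1979), pp. 97–102.
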